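# A sharp anisotropy threshold for MN-Muon with noise-dominated gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

MN-Muon and its diagonal implementation MND-Muon learn a Kronecker-factored gradient covariance, whiten with it, and then orthogonalize. We study both methods, with exact polar factors and no clipping, under Matrix Normal noise whose factors (diagonal for MND-Muon) have condition numbers $\kappa_R$ and $\kappa_C$. When the noise dominates the gradient, their behavior depends on whether $(\kappa_R^{1/4}-1)(\kappa_C^{1/4}-1)$ is below or above $2$. Below the threshold, the standard horizon-dependent tuning gives the stationarity rate $O(T^{-1/4})$ on smooth losses that are bounded below. Above it, the same tuning diverges on a smooth convex loss, even though the covariance is learned accurately. The same threshold governs MND-Muon at any fixed momentum, for large square matrices and low-rank gradients. When the gradient dominates the noise, MND-Muon can fail even for isotropic noise. We construct a strongly convex quadratic on which, from most sufficiently distant starting points, every step attains $99\%$ of the steepest ascent in the spectral norm. Finally, we show that the whitened mean is, up to scale, the only direction that descends for every Matrix Normal covariance.

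## 1 Introduction

Parshakova, Gower and Orenstein (2026), henceforth PGO, derive optimizers by fitting a normal model to the stochastic gradients and whitening them. Their MN method steps along the whitened mean, and their MN-Muon method steps along its polar factor. They prove convergence results for the estimation problem solved within each iteration, but leave open whether the resulting steps minimize the loss. We show how far such a guarantee can extend for MN-Muon.

To see the difficulty, suppose the noise has known row and column covariances $R=C=\operatorname{diag}(100,1)$. Consider this gradient, its whitened version $Z=R^{-1/2}\nabla\ell\, C^{-1/2}$, and the resulting direction:
$$
\nabla\ell=\begin{pmatrix}200&60\\60&11\end{pmatrix},\qquad
Z=\begin{pmatrix}2&6\\6&11\end{pmatrix},\qquad
\operatorname{Polar}(Z)=\frac15\begin{pmatrix}-3&4\\4&3\end{pmatrix}.
$$
Since $\langle\nabla\ell,\operatorname{Polar}(Z)\rangle=-87/5$, the step goes uphill. Whitening alone would have descended, and so would orthogonalization alone.

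This calculation does not yet describe the algorithm. The algorithm learns its factors, whitens each gradient by a different pair of them, and feeds its direction back into the factor update. Our theorems concern this full recursion, started from the initialization of PGO.

After recalling the method in Section 2, we study a single step in Section 3. The relevant measure of anisotropy is
$$
\Theta=(\kappa_R^{1/4}-1)(\kappa_C^{1/4}-1).
$$
For $\kappa_R=\kappa_C$, the critical value $\Theta=2$ is reached at condition number $17+12\sqrt2\approx34$.

In Section 4 we take gradients that are small relative to the noise, and momentum tuned to the horizon. We prove convergence for $\Theta<2$ and construct divergence for $\Theta>2$, in every shape from $2\times2$ upward. In Section 5 we obtain the same threshold for MND-Muon at fixed momentum, for large square matrices with small low-rank gradients. There the ascent lasts exponentially long under any step sizes. In Section 6 we let the gradient dominate, and construct a strongly convex quadratic on which MND-Muon is nearly steepest ascent from most distant starting points.

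**Background.** Muon (Jordan et al., 2024) attains the rate $O(T^{-1/4})$ for any noise of bounded variance (Kovalev, 2025). The analysis follows that of normalized momentum (Cutkosky and Mehta, 2020), as does the last step of our upper bounds.

The closest positive result is for MuonEq (Chang et al., 2026), which rescales the momentum by its current row and column norms. Its two-sided guarantee assumes enough damping to keep the condition number of each scaling at most $3/2$. This corresponds to $\kappa_R,\kappa_C\le9/4$ here, and no covariance is learned.

The closest negative result is by Smirnova and Kravatskiy (2026), who show that taking entrywise signs before orthogonalization can ascend on a linear objective. We use their mechanism in Section 6. Zhang and Lin (2026) prove a dimension-dependent slowdown for row normalization, and Parshakova, Khaled et al. (2026) show that Muon can fail on nonsmooth convex losses.

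The geometry behind $\Theta$ is classical. Strang (1962) and Gustafson (1968) determined when condition numbers force $AB+BA\succeq0$ for positive definite $A$ and $B$; see also Bajracharya (2009). Our contribution is to show that their criterion decides the behavior of the adaptive stochastic algorithm when noise dominates, and that it no longer protects MND-Muon when the gradient does.

## 2 The Matrix Normal model and MN-Muon

Let $\ell:\mathbb R^{m\times n}\to\mathbb R$ with $m,n\ge2$. We call $\ell$ $L$-smooth if its gradient is $L$-Lipschitz in the Frobenius norm. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm. For a compact singular value decomposition $M=USV^\top$, set $\operatorname{Polar}(M)=UV^\top$.

The stochastic gradients are
$$
G_t=\nabla\ell(W_t)+R^{1/2}\,\Xi_t\,C^{1/2},\tag{1}
$$
where $R,C\succ0$ and the $\Xi_t$ are independent standard Gaussian matrices. We use the notation
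$$
A=R^{1/2},\quad B=C^{1/2},\quad \Sigma=C\otimes R,\quad g_t=\operatorname{vec}(G_t),\quad Z_t=A^{-1}\nabla\ell(W_t)B^{-1}.
$$

**The method.** Fix $\beta\in(0,1)$ and put $h=1-\beta$. Start from $\hat R_0=I/m$, $\hat C_0=I/n$ and $\widetilde M_0=\hat D_0=0$. With $\hat\Sigma_t=\hat C_t\otimes\hat R_t$ and $\Sigma'=C'\otimes R'$, the factor objective of PGO is
$$
\log|\Sigma'|+\operatorname{tr}\!\big(\Sigma'^{-1}[\beta\hat\Sigma_{t-1}+hg_tg_t^\top]\big)-2h\big\langle R'^{-1/2}G_tC'^{-1/2},\hat D_{t-1}\big\rangle.\tag{2}
$$
Iteration $t$ minimizes (2) over $R'$ with $C'=\hat C_{t-1}$, and then over $C'$. It rescales the two minimizers reciprocally to have equal traces, which gives $(\hat R_t,\hat C_t)$. It then sets
$$
\widetilde M_t=\beta\widetilde M_{t-1}+h\hat R_t^{-1/2}G_t\hat C_t^{-1/2},\qquad
\hat D_t=\operatorname{Polar}(\widetilde M_t),\qquad W_{t+1}=W_t-\eta_t\hat D_t.\tag{3}
$$
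We call this method MN-Muon. Restricting the factors to be diagonal gives MND-Muon, which is Algorithm 2 of PGO without its numerical floors. Its minimizers $r^+,c^+$ are the positive solutions of
$$
\begin{aligned}
r_i^+&=\beta\hat r_i+\frac hn\sum_j\Big(\frac{G_{ij}^2}{\hat c_j}-G_{ij}\hat D_{ij}\sqrt{r_i^+/\hat c_j}\Big),\\
c_j^+&=\frac{\beta\hat c_j}{m}\sum_i\frac{\hat r_i}{r_i^+}+\frac hm\sum_i\Big(\frac{G_{ij}^2}{r_i^+}-G_{ij}\hat D_{ij}\sqrt{c_j^+/r_i^+}\Big),
\end{aligned}\tag{4}
$$
where $G=G_t$ and hats denote values at time $t-1$.

## 3 One step with known factors

The derivation of MN-Muon assumes that the whitened mean lies on the Stiefel manifold, so that its singular values are equal. We first ask how unequal they may be. Define
$$
\tau(\kappa)=\frac{\kappa-1}{\kappa+1},\qquad \tau_R=\tau(\sqrt{\kappa_R}),\qquad\tau_C=\tau(\sqrt{\kappa_C}).
$$

**Proposition 3.1 (Descent away from the Stiefel manifold).** Fix $R,C\succ0$ and $\kappa_Z\ge1$. The inequality $\langle AZB,\operatorname{Polar}(Z)\rangle\ge0$ holds for every $Z$ whose nonzero singular values have ratios at most $\kappa_Z$ if and only if
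$$
\tau_R^2+\tau_C^2+\tau(\kappa_Z)^2\le2.
$$

Proofs are collected in the appendices.

Letting $\kappa_Z\to\infty$ leaves the condition $\tau_R^2+\tau_C^2\le1$. Put $\phi_R=\arcsin\tau_R=2\arctan(\kappa_R^{1/4})-\pi/2$, and define $\phi_C$ likewise. The tangent addition formula gives
$$
\tau_R^2+\tau_C^2<1\iff\phi_R+\phi_C<\pi/2\iff\Theta<2,\tag{5}
$$
and the same holds with all three inequalities reversed.

Replacing the polar factor by another function of the whitened mean does not remove the problem, unless that function only rescales its argument.

**Proposition 3.2 (Only the whitened mean always descends).** Let $Z\ne0$ and $\Phi$ be $m\times n$ matrices. Then $\langle R^{1/2}ZC^{1/2},\Phi\rangle\ge0$ for all $R,C\succ0$ if and only if $\Phi=\lambda Z$ for some $\lambda\ge0$.

**Relation to Whitened Momentum.** PGO describe their case for stepping along the whitened mean as mostly empirical. Proposition 3.2 characterizes that step among all rules that see only the whitened mean.

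## 4 A sharp threshold with learned factors

We now return to the recursion (2)–(3). For a horizon $T$, we use the standard tuning
$$
1-\beta=T^{-1/2},\qquad\eta_t=\eta=T^{-3/4}.\tag{6}
$$

**Theorem 4.1 (Convergence and divergence).** Fix $R,C\succ0$. Run MN-Muon, or MND-Muon if $R$ and $C$ are diagonal, with gradients (1) and tuning (6). There is $\delta_0=\delta_0(m,n,R,C)>0$ such that the following hold for $0<\delta\le\delta_0$.

1. Suppose $\Theta<2$. For every $L$-smooth loss that is bounded below and satisfies $\|\nabla\ell\|_F\le\delta$, and every $W_1$,
$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla\ell(W_t)\|_*=O(T^{-1/4}).
$$
2. Suppose $\Theta>2$. There are $c>0$ and a smooth convex loss that attains its minimum and satisfies $\|\nabla\ell\|_F\le\delta$, such that from every nonoptimal $W_1$,
$$
\mathbb P\big(\ell(W_{T+1})\ge cT^{1/4}\big)=1-O(T^{-1/4}).
$$

The implied constants may depend on the problem and on $W_1$, but not on $T$.

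In both cases the learned covariance becomes close to $\Sigma$ after $O(\sqrt T)$ steps (Lemma B.1). The divergence is therefore not an estimation failure. Muon, which keeps both factors at the identity, converges on the same instance.

**Relation to Mousse.** Mousse (Zhang et al., 2026) applies its preconditioner again after the polar step. The same idea removes the threshold here.

**Proposition 4.2 (Preconditioning again).** Replace the last update in (3) by
$$
W_{t+1}=W_t-\eta\,\hat R_t^{-1/2}\hat D_t\hat C_t^{-1/2}\big/\|\hat\Sigma_t^{-1/2}\|.
$$
Then part 1 of Theorem 4.1 holds without the assumption $\Theta<2$.

## 5 The threshold at fixed momentum

The experiments of PGO use $\beta=0.9$, whereas (6) sends $\beta$ to one. In a large matrix, however, each factor entry averages over a whole row or column. This replaces the averaging over time.

**Theorem 5.1 (Large matrices).** Fix $\kappa_R,\kappa_C\ge1$ and an integer $k\ge2$. There are positive constants $\delta,c,K,n_0$, depending only on these, with the following property. Let $m=n\ge n_0$, $0<\beta\le1-1/n$ and $T\le e^{cn}$. Call an instance of (1) *admissible* if:

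- $R$ and $C$ are diagonal, with $I\preceq R\preceq\kappa_RI$ and $I\preceq C\preceq\kappa_CI$;
- every gradient of $\ell$ has rank at most $k$ and entries in $[-\delta,\delta]$.

Then MND-Muon satisfies the following.

1. Suppose $\Theta<2$. For every admissible $L$-smooth instance and every constant step size $\eta>0$, with probability at least $1-e^{-cn}$,
$$
\frac1T\sum_{t=1}^T\|\nabla\ell(W_t)\|_*\le K\Big(\sqrt n+\frac{\ell(W_1)-\inf\ell}{\eta T}+\frac{L\eta n}{(1-\beta)^{5/2}}\Big).
$$
2. Suppose $\Theta>2$ and $n$ is even. There is an admissible instance, independent of $\beta$, with $\ell(W)=\operatorname{hub}(\langle G_\star,W\rangle)$. Here $\operatorname{hub}(x)$ equals $x^2/2$ for $|x|\le1$ and $|x|-1/2$ otherwise. Let $|\langle G_\star,W_1\rangle|\ge1$, and let the step sizes $\eta_t\ge0$ depend arbitrarily on the history. With probability at least $1-e^{-cn}$,
$$
\|\nabla\ell(W_t)\|_*\ge cn\quad\text{and}\quad\ell(W_{t+1})\ge\ell(W_t)+cn\,\eta_t\qquad\text{for all }t\le T.
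$$

Below the threshold, sufficiently many small steps bring the average gradient norm down to order $\sqrt n$, the operator norm of the noise. Above it, the gradient can stay of order $n$ while every step goes uphill.

## 6 Nearly steepest ascent on a quadratic

When the gradient dominates the noise, the update (4) fits the row and column scales of the gradient itself. A bound on the anisotropy of the noise then gives no protection.

Every direction with $\|D\|\le1$ satisfies $\langle\nabla\ell,D\rangle\ge-\|\nabla\ell\|_*$. Equality means that the step $-D$ is steepest ascent in the spectral norm. MND-Muon can stay arbitrarily close to this extreme forever.

**Theorem 6.1 (Ascent on a strongly convex quadratic).** For every $\alpha\in(0,1)$ there are $n$, a matrix $G_\star\in\mathbb R^{n\times n}$, constants $\lambda,K>0$, and an open cone $\mathcal C$ containing at least a fraction $\alpha$ of the unit sphere, with the following property. Let
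$$
\ell(W)=\tfrac12\langle G_\star,W\rangle^2+\tfrac\lambda2\|W\|_F^2.
$$
Run MND-Muon with any $\beta\in(0,1)$, any step sizes $\eta_t\ge0$, and any $W_1\in\mathcal C$ with $\|W_1\|_F\ge K/\sqrt{1-\beta}$.

1. Suppose the gradients are exact, or more generally that $\|G_t-\nabla\ell(W_t)\|_F\le\lambda\|W_t\|_F$ for all $t$. Then
$$
\langle\nabla\ell(W_t),\hat D_t\rangle\le-\alpha\|\nabla\ell(W_t)\|_*\qquad\text{for all }t\ge1,
$$
and $\ell(W_t)\to\infty$ whenever $\sum_t\eta_t=\infty$.
2. Fix $\beta$, a constant step size $\eta>0$ and any noise (1), including $R=C=I$. Then the same conclusions hold with probability tending to one as $\|W_1\|_F\to\infty$ within $\mathcal C$.

The quadratic is chosen before the momentum and the step sizes.

**Relation to sign compression.** The example of Smirnova and Kravatskiy (2026) rests on the fact that the polar factor of a sign matrix can disagree with it in sign. MND-Muon takes no signs, so the main work is to show that its learned factors keep the whitened gradient close to such a matrix. We need this from the first step and uniformly in $\beta$ (Lemma C.1).

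## 7 Conclusions, limitations and future work

Under noise-dominated Matrix Normal gradients, a convergence guarantee for MN-Muon is possible for $\Theta<2$ and impossible for $\Theta>2$, in the settings of Sections 4 and 5. This is consistent with the propositions of PGO, which concern the estimation objective.

Our examples are worst cases, and we do not claim that ascent occurs in language model training. The theorems use exact polar factors and omit numerical floors. The admissible gradient sizes $\delta$ are small, and the dimensions in Sections 5 and 6 are large. We have not optimized either.

The boundary $\Theta=2$ remains open. So does the behavior of dense MN-Muon when the gradient dominates, since Theorem 6.1 concerns only diagonal factors.

## A Derivations and proofs of Section 3

### A.1 Proof of Proposition 3.1

For $a\in\mathbb R^2$ with $|a|<1$, let
$$
Q(a)=\begin{pmatrix}1+a_1&a_2\\a_2&1-a_1\end{pmatrix}.
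$$
A positive definite $2\times2$ matrix of condition number $\kappa$ is a positive multiple of some $Q(a)$ with $|a|=\tau(\kappa)$. Expanding the product gives
$$
\operatorname{tr}\big(Q(a)Q(p)Q(b)\big)=2+|a+b+p|^2-|a|^2-|b|^2-|p|^2.\tag{7}
$$
Write $Z=UPV^\top$, where $P\succ0$ and $U,V$ have orthonormal columns. Then $\operatorname{Polar}(Z)=UV^\top$ and
$$
\langle AZB,\operatorname{Polar}(Z)\rangle=\operatorname{tr}(\tilde AP\tilde B),\qquad\tilde A=U^\top AU,\quad\tilde B=V^\top BV.
$$

*Sufficiency.* After positive rescaling, $\tilde A=I+\tau_RX$ and $\tilde B=I+\tau_CY$ for symmetric contractions $X,Y$. The trace is affine in each of $X$ and $Y$. It therefore suffices to treat extreme points, for which $X^2=Y^2=I$.

Two symmetric involutions have a common orthogonal decomposition into invariant subspaces of dimension at most two (Halmos, 1969). The trace is the sum of the corresponding traces on these subspaces, with $P$ replaced by its compressions. Compression does not increase the condition number. One-dimensional blocks contribute positive terms, and two-dimensional blocks contribute nonnegative terms by (7).

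*Necessity.* Suppose the three squares sum to more than $2$. Each of $\tau_R,\tau_C,\tau(\kappa_Z)$ is below $1$, so any two of them sum to more than $1$. They are therefore the side lengths of a triangle. Choose $a,b,p$ of these lengths with $a+b+p=0$.

Take a plane spanned by eigenvectors for the largest and smallest eigenvalues of $A$. Choose its orthonormal basis $U$ so that $\tilde A$ is a multiple of $Q(a)$. Choose $V$ likewise for $B$ and $b$, and put $P=Q(p)$. Then (7) is negative. ∎

### A.2 Proof of Proposition 3.2

Sufficiency follows from $\langle AZB,Z\rangle=\|A^{1/2}ZB^{1/2}\|_F^2$.

For necessity, let $A\to uu^\top$ and $B\to vv^\top$. This gives $(u^\top Zv)(u^\top\Phi v)\ge0$ for all $u,v$. If the product of two linear forms is nonnegative and the first is nonzero, then the second is a nonnegative multiple of the first.

Fix $u_0$ with $Z^\top u_0\ne0$. Then $\Phi^\top u_0=\lambda Z^\top u_0$ for some $\lambda\ge0$. For each $v$ with $u_0^\top Zv\ne0$ we also have $\Phi v=\lambda(v)Zv$, and multiplying by $u_0^\top$ shows that $\lambda(v)=\lambda$. Such $v$ are dense, so $\Phi=\lambda Z$. ∎

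### A.3 Robust descent and ascent

**Lemma A.1 (Descent).** Suppose $\Theta<2$ and put $\chi=\cos(\phi_R+\phi_C)>0$. Let $M'$ be $M$ or a truncation of its singular value decomposition. For every $Z$,
$$
\langle AZB,\operatorname{Polar}(M)\rangle\ge\chi\|AZB\|_*-2\|A\|\|B\|\,\|M'-Z\|_*.
$$

*Proof.* Let $D=\operatorname{Polar}(M)$, and let $(u,v)$ be a singular pair of $M$ with positive singular value. Then $Dv=u$ and $D^\top u=v$. Write $Au=au+u'$ and $Bv=bv+v'$ with $u'\perp u$ and $v'\perp v$.

The Kantorovich inequality bounds the angle between $u$ and $Au$ by $\phi_R$, and the angle between $v$ and $Bv$ by $\phi_C$. Hence
$$
(Au)^\top D(Bv)=ab+u'^\top Dv'\ge ab-|u'||v'|\ge\chi|Au||Bv|.
$$
Summing over the singular pairs of $M'$ and using the triangle inequality gives $\langle AM'B,D\rangle\ge\chi\|AM'B\|_*$. Replacing $M'$ by $Z$ changes each side by at most $\|A(M'-Z)B\|_*$. ∎

**Lemma A.2 (Stability of the polar factor).** Let $Z=UPV^\top$ as in A.1, and let $\|M-Z\|\le e$. Then
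$$
\|U^\top\operatorname{Polar}(M)V-I\|\le\|P^{-1}\|\Big(e+\sqrt{e(2\|P\|+e)}\Big).
$$

*Proof.* With $D=\operatorname{Polar}(M)$ we have $D^\top M=(M^\top M)^{1/2}$. Also $(Z^\top Z)^{1/2}=VPV^\top$. For positive semidefinite $X,Y$ one has $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}$ (Bhatia, 1997, Theorem X.1.1). Therefore
$$
\|D^\top Z-VPV^\top\|\le e+\sqrt{e(2\|P\|+e)}.
$$
Multiply by $V^\top$ on the left and by $VP^{-1}$ on the right, and transpose. ∎

**Lemma A.3 (Ascent).** Suppose $\Theta>2$. For each of $A$ and $B$, fix a plane spanned by eigenvectors for its largest and smallest eigenvalues. There is a rank-two $Z_\star$, with these planes as its column and row spaces, such that $G_\star=AZ_\star B$ satisfies
$$
\langle G_\star,\operatorname{Polar}(M)\rangle\le-a_0\|G_\star\|_*\quad\text{whenever}\quad\|M-sZ_\star\|\le\epsilon_0s\|Z_\star\|_F\text{ for some }s>0.
$$
The constants $a_0,\epsilon_0>0$ depend only on $\kappa_R,\kappa_C$. Every nonzero multiple of $Z_\star$ has the same property.

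*Proof.* By (5), some finite $\kappa_Z$ violates the condition of Proposition 3.1. Take the matrix $Z_\star=UPV^\top$ constructed in A.1. The planes are invariant, so $G_\star=UG_0V^\top$ with $G_0=\tilde AP\tilde B$ and $\operatorname{tr}G_0<0$. Up to scale, $P$ and $G_0$ depend only on $\kappa_R,\kappa_C$. Since $\langle G_\star,D\rangle=\langle G_0,U^\top DV\rangle$, Lemma A.2 applied to $M/s$ gives the claim. The last sentence holds because $\operatorname{Polar}$ is odd and invariant under positive scaling. ∎

## B Derivations and proofs of Section 4

### B.1 Tracking the covariance and the mean

**Lemma B.1.** In the setting of Theorem 4.1, for every $\omega>0$ there are $\delta_0,K_0>0$, depending only on $m,n,R,C,\omega$, with the following property. Let $\ell$ be $L$-smooth with $\|\nabla\ell\|_F\le\delta_0$. Allow any parameter updates that depend only on the history and satisfy $\|W_{t+1}-W_t\|\le\eta$.

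Then there are an event $\mathcal E$ with $\mathbb P(\mathcal E^c)=O(T^{-1/2})$, and variables $e_t\ge0$ with $\max_{t\le T}\mathbb Ee_t^2=O(T^{-1/2})$, such that on $\mathcal E$, for $K_0\sqrt T\le t\le T$,
$$
\|\hat\Sigma_t^{-1/2}\Sigma^{1/2}-I\|\le\omega,\qquad\|\widetilde M_t-Z_t\|_F\le\omega\|Z_t\|_F+e_t.
$$

*Proof.* We may assume that $T$ is large.

*Step 1: A potential.* For a pair $\theta=(\hat R,\hat C)$ with equal traces, let
$$
f(\theta)=\frac1{mn}\Big(\log|\hat\Sigma|-\log|\Sigma|+\operatorname{tr}(\hat\Sigma^{-1}\Sigma)\Big)-1.
$$
This is the average of $\lambda-\log\lambda-1$ over the eigenvalues of $\hat\Sigma^{-1}\Sigma$. Thus $f\ge0$, it vanishes only at $\hat\Sigma=\Sigma$, and its sublevel sets are compact. Put $f_t=f(\theta_t)$ and $\mathcal K=\{f\le f_0+1\}$.

*Step 2: Linearizing one sweep.* The objective (2) equals
$$
\log|\Sigma'|+\operatorname{tr}\big(\Sigma'^{-1}(\hat\Sigma_{t-1}+X_t)\big)-2\operatorname{tr}(\Sigma'^{-1/2}V_t),
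$$
where $X_t=h(g_tg_t^\top-\hat\Sigma_{t-1})$ and $V_t=hg_t\operatorname{vec}(\hat D_{t-1})^\top$. Consider this objective for general symmetric $X$ with $\hat\Sigma+X\succ0$, and general $V$.

In the variable $Y=R'^{-1/2}$, the row block is $-2n\log|Y|$ plus a positive definite quadratic form plus an affine term. It has a unique minimizer and a positive definite Hessian. The same holds for the column block and for the diagonal restrictions.

By the implicit function theorem, the balanced output is a smooth function $\Gamma(\theta,X,V)$, and $\Gamma(\theta,0,0)=\theta$. Uniformly for $\theta\in\mathcal K$ and small $(X,V)$,
$$
f(\Gamma(\theta,X,V))=f(\theta)+\Lambda_\theta(X,V)+O(\|X\|^2+\|V\|^2),\tag{8}
$$
where $\Lambda_\theta$ is linear and uniformly bounded.

*Step 3: The drift.* Take $X=h(\Sigma-\hat\Sigma)$ and $V=0$. Define
$$
r_j=\tfrac1m\operatorname{tr}\big((\hat R^{-1}R)^j\big),\qquad c_j=\tfrac1n\operatorname{tr}\big((\hat C^{-1}C)^j\big).
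$$
In both the dense and the diagonal case, the sweep gives
$$
R^+=\beta\hat R+hc_1R,\qquad C^+=\frac\beta m\operatorname{tr}\big((R^+)^{-1}\hat R\big)\hat C+\frac hm\operatorname{tr}\big((R^+)^{-1}R\big)C.
$$
The derivatives at $h=0$ are $c_1R-\hat R$ and $r_1C-r_1c_1\hat C$. Up to a constant, $f=\frac1m\log|\hat R|+\frac1n\log|\hat C|+r_1c_1$, and balancing does not change it. Differentiating gives
$$
\psi(\theta):=-\Lambda_\theta(\Sigma-\hat\Sigma,0)=(r_1c_1-1)^2+c_1^2(r_2-r_1^2)+r_1^2(c_2-c_1^2).
$$
The differences $r_2-r_1^2$ and $c_2-c_1^2$ are the variances of the eigenvalues of $\hat R^{-1}R$ and $\hat C^{-1}C$. Hence $\psi\ge0$, with equality only when $\hat\Sigma=\Sigma$.

Choose $\epsilon\in(0,1/4]$ such that $f\le5\epsilon$ implies $\|\hat\Sigma^{-1/2}\Sigma^{1/2}-I\|\le\omega/2$. By compactness, there is $b\in(0,1]$ with $\psi\ge b(f-\epsilon)$ on $\mathcal K$.

*Step 4: The factors.* Let $\mu_t=\operatorname{vec}\nabla\ell(W_t)$. Given the past, $X_t$ has mean $h(\Sigma-\hat\Sigma_{t-1}+\mu_t\mu_t^\top)$, and $V_t$ has mean $h\mu_t\operatorname{vec}(\hat D_{t-1})^\top$. For small enough $\delta_0$ and $\theta_{t-1}\in\mathcal K$, the conditional mean of $\Lambda_{\theta_{t-1}}(X_t,V_t)$ is therefore at most $-h\psi(\theta_{t-1})+bh\epsilon$.

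Let $h\zeta_t$ be the centered version of this variable, and set $\zeta_t=0$ if $\theta_{t-1}\notin\mathcal K$. The $\zeta_t$ are martingale differences with bounded sixth moments. By Burkholder's inequality,
$$
N_t=h\sum_{s\le t}(1-bh)^{t-s}\zeta_s\quad\text{satisfies}\quad\mathbb EN_t^6=O(h^3).
$$
Let $\mathcal E$ be the event that $|N_t|\le\epsilon$ and $|g_t|\le h^{-1/8}$ for all $t\le T$. Since $T=h^{-2}$, a union bound gives $\mathbb P(\mathcal E^c)=O(h)$.

On $\mathcal E$, as long as $\theta_{t-1}\in\mathcal K$, the remainder in (8) is $O(h^{3/2})$. Consequently,
$$
f_t\le(1-bh)f_{t-1}+3bh\epsilon+h\zeta_t.
$$
By induction, $f_t\le(1-bh)^tf_0+4\epsilon$ and $\theta_t\in\mathcal K$ for all $t\le T$. In particular $f_t\le5\epsilon$ for $t\ge t_1$, where $t_1=O(1/h)$. This proves the first bound.

*Step 5: The momentum.* Put $P_s=\hat\Sigma_s^{-1/2}$, $P=\Sigma^{-1/2}$ and $w_s=h\beta^{t-s}$. With sums over $1\le s\le t$,
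$$
\begin{aligned}
\operatorname{vec}(\widetilde M_t-Z_t)={}&\sum w_s(P_s-P_{s-1})g_s+\sum w_sP_{s-1}(g_s-\mu_s)\\
&+\sum w_sP_{s-1}(\mu_s-\mu_t)+\Big(\sum w_sP_{s-1}P^{-1}-I\Big)P\mu_t.
\end{aligned}
$$
We bound the four terms on $\mathcal E$.

- Smoothness of $\Gamma$ gives $\|P_s-P_{s-1}\|=O(h^{3/4})$, so the first term is $O(h^{5/8})$.
- The second is unchanged by inserting the indicators of $\theta_{s-1}\in\mathcal K$. It is then a sum of martingale differences with second moment $O(h)$.
- The third is $O(L\eta/h)=O(T^{-1/4})$.
- The weights with $s>t_1$ sum to $1-\beta^{t-t_1}$, so the matrix in the fourth term has norm at most $\omega/2+O(\beta^{t-t_1})$. This is at most $\omega$ for $t\ge K_0/h$ with $K_0$ large.

Let $e_t$ be the norm of the martingale sum plus the bounds on the first and third terms. ∎

### B.2 Proof of Theorem 4.1

*Part 1.* Let $p=\min(m,n)$ and $\omega=\chi/(4\sqrt{p\kappa_R\kappa_C})$. On $\mathcal E$ and for $t\ge K_0\sqrt T$, Lemmas A.1 and B.1 give
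$$
\langle\nabla\ell(W_t),\hat D_t\rangle\ge\tfrac\chi2\|\nabla\ell(W_t)\|_*-O(e_t).
$$
Smoothness and telescoping give, on every sample path,
$$
\frac1T\sum_{t=1}^T\langle\nabla\ell(W_t),\hat D_t\rangle\le\frac{\ell(W_1)-\inf\ell}{\eta T}+\frac{L\eta p}2.\tag{9}
$$
The gradients are bounded, so the initial steps and the event $\mathcal E^c$ contribute $O(T^{-1/2})$ to the expected averages. Since $\mathbb Ee_t=O(T^{-1/4})$, the claim follows.

*Part 2.* Take $Z_\star,G_\star$ from Lemma A.3, scaled so that $\|G_\star\|_F=1$, and let $\omega=\epsilon_0/2$. Define
$$
\ell(W)=\delta\sqrt{1+\langle G_\star,W\rangle^2},\qquad x_t=\langle G_\star,W_t\rangle.
$$
Then $Z_t=s(x_t)Z_\star$ with $s(x)=\delta x/\sqrt{1+x^2}$. Changing the sign of $Z_\star$ does not change $\ell$, so we may assume $x_1>0$.

Call $t$ *bad* if $t<K_0\sqrt T$ or $e_t>\omega s(x_1/2)\|Z_\star\|_F$. By Chebyshev's inequality, the expected number of bad steps is $O(\sqrt T)$. Any step changes $x_t$ by at most $\eta\|G_\star\|_*\le\sqrt2\eta$. By Markov's inequality, with probability $1-O(T^{-1/4})$ the event $\mathcal E$ holds and there are at most $x_1/(2\sqrt2\eta)=O(T^{3/4})$ bad steps.

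Work on this event. If $t$ is not bad and $x_t\ge x_1/2$, then Lemmas B.1 and A.3 give $x_{t+1}\ge x_t+a_0\eta$. The bad steps together lower $x_t$ by at most $x_1/2$. By induction, $x_t\ge x_1/2$ throughout. For large $T$ at least half of the steps are not bad, so $\ell(W_{T+1})\ge\delta x_{T+1}\ge\delta a_0T^{1/4}/2$. ∎

### B.3 Proof of Proposition 4.2

The new step has operator norm at most $\eta$, so Lemma B.1 applies. The inner product of the gradient with the new direction is $\langle\hat Z_t,\hat D_t\rangle/\|P_t\|$, where $\operatorname{vec}\hat Z_t=P_t\mu_t$.

On $\mathcal E$ and for $t\ge K_0\sqrt T$, we have $\|\hat Z_t-Z_t\|_F\le\omega\|Z_t\|_F$ and $\|P_t\|/\|P\|\in[1-\omega,1+\omega]$. Also,
$$
\langle\hat Z_t,\hat D_t\rangle\ge\|\widetilde M_t\|_*-\|\hat Z_t-\widetilde M_t\|_*\ge\|Z_t\|_*-\sqrt p\,(3\omega\|Z_t\|_F+2e_t).
$$
Take $\omega=1/(6\sqrt p)$ and conclude as in part 1 above. ∎

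## C Derivations and proofs of Sections 5 and 6

### C.1 The diagonal factors in high dimension

We write $u\in e^{\pm\epsilon}v$ for $e^{-\epsilon}v\le u\le e^\epsilon v$, and $\operatorname{avg}$ for an average over an index. The next lemma is deterministic.

**Lemma C.1.** Let $0<\epsilon\le1/100$ and $m=n\ge64/\epsilon^2$. Let $A,B\succeq I$ be diagonal. Run MND-Muon on $G_s=x_sAY_sB$, where $0<x_1\le\dots\le x_t$ and $hx_1^2n^2\ge2/\epsilon$. Put $\gamma_s=B^{-2}\hat c_s$, and assume that for all $s\le t$ and all $i,j$,
$$
\operatorname{avg}_j\frac{Y_{s,ij}^2}{\gamma_{s-1,j}}\in e^{\pm\epsilon}\operatorname{avg}_j\frac1{\gamma_{s-1,j}},\qquad\operatorname{avg}_iY_{s,ij}^2\in e^{\pm\epsilon}.\tag{10}
$$
Then there are probability weights $\pi_s\le4h^{-1/2}\beta^{t-s}$ and a positive multiple $\bar M_t$ of $\widetilde M_t$ such that, for every $Z$,
$$
\|\bar M_t-Z\|\le7\epsilon\|Z\|+2\sum_{s\le t}\pi_s\|Y_s-Z\|.\tag{11}
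$$

*Proof.* For a positive vector let $\operatorname{osc}(v)=\log(\max v/\min v)$. The oscillation of a sum is at most the larger of the two oscillations. Put $\rho_s=A^{-2}\hat r_s$, and let $\sigma_s$ be the product of the geometric means of $\rho_s$ and $\gamma_s$. We prove by induction that
$$
\operatorname{osc}(\rho_s)\le4\epsilon,\qquad\operatorname{osc}(\gamma_s)\le8\epsilon,\qquad hx_s^2/2\le\sigma_s\le8x_s^2\qquad(1\le s\le t).\tag{12}
$$
Trace balancing changes none of these quantities.

*Step 1: The recursion.* Dropping the time index, define
$$
q_i=x^2\operatorname{avg}_j\frac{Y_{ij}^2}{\gamma_j},\qquad q_j'=x^2\operatorname{avg}_i\frac{Y_{ij}^2}{\rho_i^+},\qquad\vartheta=\operatorname{avg}_i\frac{\rho_i}{\rho_i^+}.
$$
Then (4) reads
$$
\rho_i^+=\beta\rho_i+h(q_i+d_i),\qquad\gamma_j^+=\beta\vartheta\gamma_j+h(q_j'+d_j'),\tag{13}
$$
where $d,d'$ are the terms containing $\hat D$. Its rows and columns have norm at most one. With $\nu=1/(2\sqrt n)\le10^{-3}$, Cauchy–Schwarz gives
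$$
|d_i|\le\sqrt{\rho_i^+q_i/n}\le\nu(\rho_i^++q_i),\qquad|d_j'|\le\sqrt{\gamma_j^+q_j'/n}\le\nu(\gamma_j^++q_j').\tag{14}
$$
By (10), $\operatorname{osc}(q)\le2\epsilon$ and
$$
e^{-\epsilon}x^2/\max\rho^+\le q_j'\le e^\epsilon x^2/\min\rho^+.\tag{15}
$$

Put $w=\operatorname{avg}_i(q_i/\rho_i^+)=\operatorname{avg}_j(q_j'/\gamma_j)$ and $z=\operatorname{avg}_j(\gamma_j^+/\gamma_j)$. Divide the two equations in (13) by $\rho_i^+$ and $\gamma_j$, respectively, and average. This gives
$$
\beta\vartheta+h(1-\nu)w\le1+h\nu,\qquad(1-h\nu)z\le\beta\vartheta+h(1+\nu)w\le1+h\nu+2h\nu w.\tag{16}
$$

*Step 2: The first iteration.* Here $d=d'=0$ and $\rho_i\gamma_j\le n^{-2}$. By (10),
$$
\rho_i\le e^\epsilon q_i/(x^2n^2)\le\epsilon hq_i.
$$
Thus $hq_i\le\rho_i^+\le e^\epsilon hq_i$, and $\operatorname{osc}(\rho^+)\le3\epsilon$. By (15),
$$
\vartheta\gamma_j\le n^{-2}/\min\rho^+\le e^{4\epsilon}q_j'/(x^2n^2)\le\epsilon hq_j'.
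$$
Thus $hq_j'\le\gamma_j^+\le e^\epsilon hq_j'$. Hence $\operatorname{osc}(\gamma^+)\le6\epsilon$ and $\sigma_1\in e^{\pm5\epsilon}hx^2$, which proves (12) for $s=1$.

*Step 3: Oscillations at later iterations.* The recursion is homogeneous, so we may normalize both $x=x_s$ and the geometric mean of $\gamma$ to one. Since $x_{s-1}\le x_s$, the previous scale satisfies $\sigma\le8$. The induction hypothesis gives
$$
\rho_i\in e^{\pm4\epsilon}\sigma,\qquad\gamma_j\le1.1,\qquad0.9\le q_i\le1.1.
$$
By (13) and (14),
$$
(1-h\nu)\rho_i^+\le\beta\rho_i+h(1+\nu)q_i.\tag{17}
$$
So $\rho_i^+\le9\le16q_i$, and (14) gives $|d_i|\le\epsilon q_i/2$. Therefore $\operatorname{osc}(q+d)\le4\epsilon$ and $\operatorname{osc}(\rho^+)\le4\epsilon$.

Next, (15) gives $q_j'\ge0.11$ and $\operatorname{osc}(q')\le6\epsilon$. Since $\beta\vartheta\le1+\nu$ by (16), we get $\gamma_j^+\le1.01(1.1+q_j')\le16q_j'$. Hence $|d_j'|\le\epsilon q_j'/2$ and $\operatorname{osc}(\gamma^+)\le8\epsilon$.

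*Step 4: The scale.* From $\gamma_j^+\ge he^{-\epsilon}q_j'$ and (15), we obtain $\sigma^+\ge he^{-6\epsilon}\ge h/2$. For the upper bound, note that the geometric mean of $\gamma^+$ is at most $z$.

If $\sigma<4$, then (17) gives $\rho_i^+\le4.2$. Also (16) gives $hw\le1.01$, and then $z\le1.01$. So $\sigma^+\le8$.

If $\sigma\ge4$, then $\rho_i\ge2(1+\nu)q_i$. By (13), $\rho_i^+\ge q_i/2$, so $w\le2$. Now (16) and (17) give
$$
\frac{\sigma^+}\sigma\le\frac{(1-h/2)(1+5h\nu)}{(1-h\nu)^2}\le1.
$$
This completes the proof of (12).

*Step 5: The momentum.* By (12), the whitened gradient at time $s$ is $\lambda_sE_sY_sE_s'$. Here $E_s$ and $E_s'$ are diagonal, with entries in $e^{\pm2\epsilon}$ and $e^{\pm4\epsilon}$ respectively, and
$$
\lambda_s=x_s/\sqrt{\sigma_s}\in\big[8^{-1/2},(2/h)^{1/2}\big].
$$
Take $\pi_s$ proportional to $\beta^{t-s}\lambda_s$, and $\bar M_t=\sum_s\pi_sE_sY_sE_s'$. Then $\pi_s\le\beta^{t-s}\lambda_s/\lambda_t\le4h^{-1/2}\beta^{t-s}$. Finally, $\|E_sZE_s'-Z\|\le(e^{6\epsilon}-1)\|Z\|\le7\epsilon\|Z\|$ and $\|E_s\|\|E_s'\|\le2$, which gives (11). ∎

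### C.2 Proof of Theorem 5.1

We choose $\epsilon\le1/100$ below, depending only on $\kappa_R,\kappa_C,k$, and put $\delta^2=\epsilon/2$. We apply Lemma C.1 with $x_t=1$ and $Y_t=Z_t+\Xi_t$. Its size conditions hold for large $n$, because $hn^2\ge n$.

*The good event.* Both $Z_t$ and $\gamma_{t-1}$ are determined by the past. If (10) has held at all earlier times, then the entries of $\gamma_{t-1}$ have ratios at most $\max(\kappa_C,2)$. This follows from the initialization for $t=1$, and from (12) afterward.

After normalization, each left side in (10) is thus an average of conditionally independent variables $Y_{t,ij}^2$, with weights $O(1/n)$. These variables have means in $[1,1+\delta^2]$ and bounded subexponential norms. Bernstein's inequality (Vershynin, 2018, Theorem 2.8.2) bounds the probability of a deviation larger than $\epsilon/4$ by $2e^{-c'n}$. Moreover, $\mathbb P(\|\Xi_t\|>3\sqrt n)\le e^{-n/2}$.

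Take a union bound over the first time of failure. For small $c$ and large $n$, with probability at least $1-e^{-cn}$, both (10) and $\|\Xi_t\|\le3\sqrt n$ hold for all $t\le T$. On this event, (11) gives
$$
\|\bar M_t-Z_t\|\le7\epsilon\|Z_t\|+6\sqrt n+2\sum_{s\le t}\pi_s\|Z_s-Z_t\|.\tag{18}
$$

*Part 1.* We have $\|Z_s-Z_t\|\le L\eta\sqrt n\,(t-s)$ and $\sum_s\pi_s(t-s)\le4h^{-5/2}$. Let $M'$ be the best rank-$k$ approximation of $\bar M_t$. Since $Z_t$ has rank at most $k$, we have $\|M'-Z_t\|\le2\|\bar M_t-Z_t\|$, and so $\|M'-Z_t\|_*\le4k\|\bar M_t-Z_t\|$.

Choose $\epsilon\le\chi/(112k\sqrt{\kappa_R\kappa_C})$. Since $\|Z_t\|\le\|\nabla\ell(W_t)\|_*$, Lemma A.1 and (18) give
$$
\langle\nabla\ell(W_t),\hat D_t\rangle\ge\tfrac\chi2\|\nabla\ell(W_t)\|_*-8k\sqrt{\kappa_R\kappa_C}\,\big(6\sqrt n+8L\eta\sqrt n\,h^{-5/2}\big).
$$
Combining this with (9) proves the bound.

*Part 2.* Let $R=\operatorname{diag}(\kappa_R,1)\otimes I_{n/2}$ and $C=\operatorname{diag}(\kappa_C,1)\otimes I_{n/2}$. In Lemma A.3, take both planes to consist of the vectors that are constant on each half of the coordinates. Then $G_\star$ is constant on each of four blocks.

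Scale $G_\star$ so that its largest absolute entry is $\delta$. The instance is then admissible, with $\|G_\star\|_*\ge\delta n/2$ and $\|Z_\star\|_F\ge\delta n/(2\sqrt{\kappa_R\kappa_C})$. Choose $\epsilon\le\epsilon_0/14$, and choose the sign of $G_\star$ so that $\langle G_\star,W_1\rangle\ge1$.

Suppose $\langle G_\star,W_s\rangle\ge1$ for all $s\le t$. Then $Z_s=Z_\star$ for these $s$, and for large $n$, (18) gives $\|\bar M_t-Z_\star\|\le\epsilon_0\|Z_\star\|_F$. By Lemma A.3,
$$
\langle G_\star,W_{t+1}\rangle\ge\langle G_\star,W_t\rangle+a_0\delta n\,\eta_t/2.
$$
By induction, the iterates remain in the region where $\ell(W)=\langle G_\star,W\rangle-1/2$. Both claims follow after decreasing $c$. ∎

### C.3 Proof of Theorem 6.1

*Step 1: A sign matrix.* Fix $\alpha<\alpha_1<\alpha_2<1$. Let $S_0$ be the $k\times k$ matrix of ones with its diagonal entries $2,\dots,k$ changed to $-1$. On the span of $e_1$ and $(0,1,\dots,1)/\sqrt{k-1}$, it acts as
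$$
X=\begin{pmatrix}1&\sqrt{k-1}\\\sqrt{k-1}&k-3\end{pmatrix},
$$
and on the orthogonal complement it acts as $-2I$. Since $\det X=-2$, the matrix $S_0$ is invertible and
$$
\operatorname{Polar}(X)=\frac{2X-(k-2)I}{\sqrt{(k-2)^2+8}},\qquad\operatorname{Polar}(S_0)_{11}=-\frac{k-4}{\sqrt{(k-2)^2+8}}.
$$
Choose $k$ so that this entry is below $-\alpha_2$.

Let $A_0=\operatorname{diag}(b,1,\dots,1)$ and $G_0=A_0S_0A_0$. Since $G_0/b^2\to e_1e_1^\top$ as $b\to\infty$, we can fix $b\ge1$ with $\langle G_0,\operatorname{Polar}(S_0)\rangle\le-\alpha_2\|G_0\|_*$.

*Step 2: Increasing the dimension.* Let $H$ be a Hadamard matrix whose order $N$ is a power of two. Set
$$
n=kN,\qquad S=S_0\otimes H,\qquad A=A_0\otimes I_N,\qquad G_\star=ASA=G_0\otimes H.
$$
In this proof $A$ is unrelated to the noise. The entries of $S$ are $\pm1$, its condition number does not depend on $N$, and $\operatorname{Polar}(S)=\operatorname{Polar}(S_0)\otimes H/\sqrt N$. Thus $\langle G_\star,\operatorname{Polar}(S)\rangle\le-\alpha_2\|G_\star\|_*$.

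By Lemma A.2, there is $\epsilon\in(0,1/100]$, independent of $N$, such that
$$
\|M-S\|\le8\epsilon\|S\|\quad\Longrightarrow\quad\langle G_\star,\operatorname{Polar}(M)\rangle\le-\alpha_1\|G_\star\|_*.\tag{19}
$$
Fix $N$ with $n\ge64/\epsilon^2$.

*Step 3: The cone and the loss.* Let
$$
\mathcal C_+=\{W:\langle G_\star,W\rangle>\mu\|W\|_F\},\qquad\mathcal C=\mathcal C_+\cup(-\mathcal C_+).
$$
Choose $\mu>0$ so small that $\mathcal C$ contains a fraction $\alpha$ of the sphere and $\mu\sqrt n<\alpha\|G_\star\|_*$. Then choose $\lambda>0$ and $K$ with
$$
\frac{2\lambda}\mu\le\frac\epsilon4,\qquad\frac{2\lambda\sqrt n}\mu\le(\alpha_1-\alpha)\|G_\star\|_*,\qquad K=\frac{\sqrt{2/\epsilon}}{\mu n}.
$$
Replacing $S$ by $-S$ if necessary, we may assume $W_1\in\mathcal C_+$. Put $x_t=\langle G_\star,W_t\rangle$. The assumption on $W_1$ gives $hx_1^2n^2\ge2/\epsilon$.

*Step 4: Induction.* Suppose $W_1,\dots,W_t\in\mathcal C_+$ and $x_1\le\dots\le x_t$. For $s\le t$,
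$$
\|G_s-x_sG_\star\|_F\le2\lambda\|W_s\|_F\le\epsilon x_s/4.
$$
Hence $G_s=x_sAY_sA$ with $\|Y_s-S\|_F\le\epsilon/4$. Every $Y_{s,ij}^2$ lies in $e^{\pm\epsilon}$, so (10) holds. Lemma C.1 gives $\|\bar M_t-S\|\le8\epsilon\|S\|$, and (19) gives
$$
\langle G_\star,\hat D_t\rangle\le-\alpha_1\|G_\star\|_*.
$$
Since $\|\hat D_t\|_F\le\sqrt n$, it follows that $-\hat D_t\in\mathcal C_+$. This cone is convex, so $W_{t+1}\in\mathcal C_+$. Also,
$$
x_{t+1}\ge x_t+\alpha\eta_t\|G_\star\|_*.\tag{20}
$$
This closes the induction. It also shows that $\ell(W_t)\ge x_t^2/2\to\infty$ when $\sum_t\eta_t=\infty$.

Finally, $\nabla\ell(W_t)=x_tG_\star+\lambda W_t$ and $2\lambda\|W_t\|_*\le(\alpha_1-\alpha)x_t\|G_\star\|_*$. Therefore
$$
\langle\nabla\ell(W_t),\hat D_t\rangle\le-\alpha_1x_t\|G_\star\|_*+\lambda\|W_t\|_*\le-\alpha\|\nabla\ell(W_t)\|_*.
$$
This proves part 1.

*Step 5: Gaussian noise.* Consider the event that, for every $t$,
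$$
\|R^{1/2}\Xi_tC^{1/2}\|_F\le\lambda\,\frac{x_1+\alpha\eta(t-1)\|G_\star\|_*}{\|G_\star\|_F}.
$$
By Gaussian tail bounds and a union bound, its probability tends to one as $x_1\ge\mu\|W_1\|_F\to\infty$. On this event, (20) and $\|W_t\|_F\ge x_t/\|G_\star\|_F$ verify the error condition of part 1 at each stage of the induction. This proves part 2. ∎
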